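\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\script}[1]{\mathcal{#1}}

\begin{document}

\title{An Exact Stability Criterion and a Universal Drift-Plus-Penalty Algorithm for Networks with Finitely Many Actions and Input States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov optimization stabilizes a queueing network when some policy meets every requirement with slack. On the boundary of the capacity region there is no slack. Some boundary networks can be stabilized and others cannot, and the standard algorithms can fail on those that can. We settle this case for networks with finitely many channel states and actions, bounded arrivals, time average constraints, and inputs modulated by a hidden irreducible finite Markov chain. We give a necessary and sufficient condition for stabilizability. We then give one algorithm, which uses no prior statistics, that meets the constraints with stable queues whenever any causal policy can. With probability 1, its penalty is within $O(1/V)$ of optimal and its average backlog is at most $O(V)$ plus an integrable term that does not depend on $V$. When there are no time average constraints, the least possible backlog has order $1$, $\log t$, $\sqrt t$ (in mean), or $t$, even with knowledge of the future, and the same algorithm attains this order in each case. No stationary rule based on the current queue and channel states alone stabilizes every stabilizable network. No algorithm does if the hidden chain may be countably infinite.
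\end{abstract}

\section{Introduction}

Max-weight scheduling \cite{te} and its extension, the drift-plus-penalty method \cite{book}, control a stochastic network without knowing its statistics. They address problems of the following kind. Time is slotted and there are $K$ queues. In each slot the controller sees a random event and takes an action. The action changes the queues, and it produces a penalty $p(t)$ and $M$ further quantities $y_{K+1}(t),\ldots,y_{K+M}(t)$. With a bar denoting the average over the first $t$ slots, the task is:
\begin{eqnarray}
\mbox{Minimize:} && \limsup_{t\to\infty}\overline p(t) \label{eq:p1}\\
\mbox{Subject to:} && \limsup_{t\to\infty}\overline y_k(t)\le 0 \quad \forall k\in\{K+1,\ldots,K+M\} \label{eq:p2}\\
&& \mbox{The time average backlog is finite.} \label{eq:p3}
\end{eqnarray}

Neely \cite{source} treats i.i.d.\ events with bounded fourth moments. He proves that drift-plus-penalty with parameter $V$ satisfies (\ref{eq:p2})--(\ref{eq:p3}) with probability 1 (w.p.1), with penalty gap $O(1/V)$ and backlog $O(V)$, and that the queues are stable in six standard senses. The proof needs a \emph{Slater condition}: some randomized policy must leave slack $\epsilon>0$ in every queue and every constraint. That paper notes that this asks for little more than feasibility. Two questions remain:
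\begin{enumerate}
\item Exactly which networks admit a policy that satisfies (\ref{eq:p2})--(\ref{eq:p3})?
\item Does one algorithm, given no statistics, succeed on all of them?
\end{enumerate}

This paper answers both questions for networks with finitely many channel states and actions, bounded arrivals, and inputs driven by a hidden finite Markov chain. This model is narrower than that of \cite{source} in its event sets, action sets and moment assumptions. It is broader in its time dependence, and includes periodic traffic and traffic shaped by a finite token bucket. Increments may be arbitrary real numbers.

The answer to the first question is a condition on the cycles of the input chain. The answer to the second is yes. When $M=0$ we also determine how fast backlog must grow in the networks that cannot be stabilized. A logarithmic class lies between the stable networks and those with the familiar $\sqrt t$ growth, and no other intermediate rate occurs.

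\subsection{On the gap between feasibility and slackness}\label{sec:gap}

A single link shows that the Slater condition matters. Packets arrive as a Bernoulli process $a(t)$ of rate $\lambda\in(0,1)$. A transmission serves one packet and uses one unit of energy. Average energy must be at most $\lambda$, and $p(t)=0$. Transmitting whenever the queue is nonempty meets the constraint and keeps $Q(t)\le1$.

Drift-plus-penalty keeps a virtual queue $E(t+1)=\max[E(t)+1\{\mbox{transmit}\}-\lambda,0]$, and transmits only if $Q(t)\ge E(t)$. Starting from empty queues, induction gives $E(t)\le Q(t)+2$. Hence
\[ 2Q(t)+2\ \ge\ Q(t)+E(t)\ \ge\ \sum_{\tau=0}^{t-1}(a(\tau)-\lambda). \]
By the central limit theorem, $\expect{Q(t)}$ grows at least like $\sqrt t$. The algorithm destabilizes the actual queue of a feasible problem. Section \ref{sec:app} shows that max-weight can fail even when there are no constraints, and that a different function of the current backlogs cannot repair it.

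\subsection{Related criteria and algorithms}

The capacity region is usually defined as a closure, so that the usual definitions of stability lead to the same set \cite{stability}. Rate stability, meaning $Q(t)/t\to0$, extends to its boundary \cite{source}\cite{book}. Stronger forms of stability depend there on more than the mean rates. This is classical for one queue \cite{loynes}, and recent work on scheduling over random channels notes the issue and sets it aside \cite{cephoid}. For stochastic matching on hypergraphs, exact stability criteria were obtained in \cite{mathieu}\cite{nguyen}, and there a max-weight rule is maximally stable \cite{nguyen}.

The closest results at critical load are deterministic. Andrews and Zhang \cite{az} keep the queues of a critically loaded downlink bounded when the rate set is finite and the adversary can keep them bounded. Sharifnassab, Tsitsiklis and Golestani \cite{stg} bound the deviation of max-weight from its fluid trajectory by the cumulative fluctuation of the arrivals. In our setting some queues have unbounded excursions under every policy, while other queues must be protected on every sample path during those excursions. The controller is not told which queues are which.

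Several ingredients are borrowed. Discarding variables that vanish on the feasible set is facial reduction \cite{bw}. Finding them with a slowly shrinking tolerance follows the idea of active set identification \cite{ffk}. Signed or shifted weights are used for processing and matching networks in \cite{jw}\cite{hn}\cite{ns}. Lemma \ref{lem:cycling} is a version of the perceptron cycling theorem \cite{bl}. Conditions on cycles, and their computational hardness, have counterparts in multi-dimensional energy games \cite{energy}.

\subsection{Paper Outline}

Section \ref{sec:criterion} gives the model and states the results. Section \ref{sec:tools} collects three sample path tools. Section \ref{sec:alg} defines and analyzes the algorithm, and Section \ref{sec:converse} proves the lower bounds. Section \ref{sec:app} gives examples and shows why the finiteness assumptions are needed.

\section{The Stability Criterion}\label{sec:criterion}

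Let $n=K+M$. In slot $t$ the controller sees a channel state $\omega(t)$ in a finite set $\Omega$ and an arrival vector $a(t)\in\mathbb R^n$. It chooses an action $\alpha(t)$ in a finite set $\script A_{\omega(t)}$. We regard the sets $\script A_\omega$ as disjoint. Action $\alpha$ has a known effect $d_\alpha\in\mathbb R^n$ and a known penalty $p_\alpha$, and
\[ y(t)=a(t)+d_{\alpha(t)},\qquad p(t)=p_{\alpha(t)},\qquad Q_k(t+1)=\max[Q_k(t)+y_k(t),0]\quad(k\le K). \]
Queues start empty. Norms are Euclidean unless marked otherwise, and units are chosen so that $\norm{d_\alpha}\le1/2$ and $0\le p_\alpha\le1$. Write $Q(t)=(Q_1(t),\ldots,Q_K(t))$ and $\overline Q(t)=\frac1t\sum_{\tau<t}\sum_{k\le K}Q_k(\tau)$. The amount $Q_k(t+1)-Q_k(t)-y_k(t)\ge0$ is the \emph{unused service} at queue $k$.

The input is driven by an irreducible, possibly periodic, Markov chain $s(t)$ on a finite set $\script S$. The channel state is a function of $s(t)$. Given the chain, the $a(t)$ are independent, and $a(t)$ has a compactly supported law $\nu_{s(t)}$. Let $\pi_\omega$ be the stationary probability of channel state $\omega$, and let $\lambda$ be the stationary mean of $a(t)$.

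A \emph{schedule} is any sequence of allowed actions, and may depend on the future. A \emph{causal policy} may know all statistics, observe $s(t)$, and randomize, but may not use future inputs. The history $\script H(t)$ consists of $s(0),\ldots,s(t)$ and all arrivals and random choices before slot $t$.

Let $\script R$ be the polytope of \emph{rate plans}, that is, of vectors $z=(x,r)\ge0$ such that
\begin{equation}\label{eq:plan}
\sum_{\alpha\in\script A_\omega}x_\alpha=\pi_\omega\quad\forall\omega,\qquad\sum_\alpha x_\alpha d_\alpha+r=-\lambda .
\end{equation}
The network lies in the closed capacity region when $\script R\neq\emptyset$. In that case let $p^{opt}$ be the minimum of $\sum_\alpha x_\alpha p_\alpha$ over $\script R$. If a schedule satisfies (\ref{eq:p2}) and $Q(t)/t\to0$, then every limit point of its action frequencies gives a rate plan. Thus $p^{opt}$ is a lower bound on its time average penalty.

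Suppose $\script R\ne\emptyset$. Call action $\alpha$ \emph{usable} if $x_\alpha>0$ in some rate plan. Call coordinate $k\le n$ \emph{critical} if $r_k=0$ in every rate plan. Let $\script K$ be the set of critical coordinates $k\le K$, and let a subscript $\script K$ denote restriction to this set. Define
\[ \script L=\mbox{span}\{(d_\alpha-d_{\alpha'})_{\script K}:\ \alpha,\alpha'\mbox{ are usable in the same channel state}\}. \]

A \emph{cycle} consists of distinct states $s_1,\ldots,s_m$ such that the transitions $s_1\to\cdots\to s_m\to s_1$ have positive probability, together with a point $a_i$ in the support of $\nu_{s_i}$ for each $i$. Its \emph{polytope} is the set of all vectors $\sum_{i=1}^m(a_i+d_i)_{\script K}$, where each $d_i$ is a convex combination of the effects of the actions usable at $s_i$. The criterion has two parts:
\begin{itemize}
\item[(S)] \emph{Span condition.} The polytope of every cycle is contained in $\script L$.
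\item[(N)] \emph{Non-negativity condition.} The polytope of every cycle contains a vector with no negative entry.
\end{itemize}
Condition (S) says that usable actions can eventually undo the fluctuations of the critical queues. Condition (N) says that no input pattern can force those queues to drain. Both hold trivially when $\script K=\emptyset$, which includes the Slater case. For i.i.d.\ inputs it suffices to check cycles of length one, because every other cycle polytope is a sum of these.

\subsection{Main Results}

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on the network and its statistics, but not on $t$, $V$, or the sample path.

\begin{thm}\label{thm:converse} (Necessity) Suppose that $\script R$ is empty, or that (S) or (N) fails. Under any causal policy, with probability 1 either a constraint in (\ref{eq:p2}) is violated, or
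\begin{equation}\label{eq:escape}
\lim_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}1\{\norm{Q(\tau)}\le q\}=0\qquad\forall q>0 .
\end{equation}
\end{thm}

The algorithm of Section \ref{sec:alg} has one parameter $V\ge1$. It uses only the list of actions and the observed channel states and arrivals. It does not observe $s(t)$ and knows no bound on $|\script S|$.

\begin{thm}\label{thm:main} (Universal Stabilization) Suppose $\script R\neq\emptyset$, and run the algorithm of Section \ref{sec:alg}.

(a) With probability 1, the constraints (\ref{eq:p2}) hold, $Q(t)/t\to0$, and
\[ \limsup_{t\to\infty}\overline p(t)\le p^{opt}+C/V . \]

(b) If (S) and (N) hold, then there is a random variable $\Theta$, determined by the input alone and with $\expect{\Theta}<\infty$, such that
\[ \sup_{t\ge1}\overline Q(t)\le CV+\Theta\quad(w.p.1). \]
\end{thm}

\begin{thm}\label{thm:growth} (The Four Growth Rates) Let $M=0$ and fix $V$. Exactly one of the following cases occurs.

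(a) $\script R\ne\emptyset$, and (S) and (N) hold. The algorithm has $\expect{\sup_t\overline Q(t)}<\infty$.

(b) $\script R\ne\emptyset$, (S) holds, and (N) fails. With probability 1, every schedule has $\norm{Q(t)}\ge c\log t$ for all large $t$, and the algorithm has $\overline Q(t)=O(\log t)$.

(c) $\script R\ne\emptyset$ and (S) fails. Every schedule has $\expect{\norm{Q(t)}}\ge c\sqrt t$ for all large $t$, and the algorithm has $\expect{\overline Q(t)}=O(\sqrt t)$.

(d) $\script R=\emptyset$. With probability 1, every schedule has $ct\le\norm{Q(t)}\le Ct$ for all large $t$.
\end{thm}

\subsection{The Six Forms of Stability}

The six definitions in \cite{source} come in three pairs, each with an expectation version and a probability 1 version. They require, respectively:
\begin{enumerate}
\item that the $\limsup$ time average backlog be finite;
\item that the $\limsup$ fraction of time spent above level $q$ vanish as $q\to\infty$;
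\item that $Q_k(t)/t\to0$.
\end{enumerate}
Theorem \ref{thm:main}(b) gives the first pair, and the second follows by the Markov inequality. Theorem \ref{thm:main}(a) and bounded convergence give the third. Conversely, (\ref{eq:escape}) rules out the first two pairs, and $\script R=\emptyset$ forces linear growth (see Section \ref{sec:converse}).

So, for causal policies that meet (\ref{eq:p2}) w.p.1, the six definitions lead to exactly two classes of stabilizable networks. The last pair is achievable if and only if $\script R\ne\emptyset$. Each of the other four forms is achievable if and only if $\script R\neq\emptyset$ and (S) and (N) hold. The same algorithm achieves every form that is achievable.

\section{Sample Path Tools}\label{sec:tools}

\subsection{Sums Along the Input Process}

Any finite interval of slots can be split into cycles as follows. Push the slots onto a stack in order. After pushing slot $t$, if $s(t+1)$ equals the state of a slot on the stack, remove that slot and all slots above it. The removed slots form a cycle. The stack never holds more than $|\script S|$ slots. Thus at most $|\script S|$ slots are left over, and at most $|\script S|$ cycles have slots on both sides of any given time. We call this the \emph{cycle decomposition}.

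The next lemma is standard. Appendix A gives the proof.

\begin{lem}\label{lem:sums} Let $f(s,a)$ be real valued and continuous in $a$, with stationary mean zero. Put $F(t)=\sum_{\tau<t}f(s(\tau),a(\tau))$.

(a) There is a function $g$ on $\script S$ such that $f(s(t),a(t))=m(t)+g(s(t))-g(s(t+1))$, where $m(t)$ is bounded and $\expect{m(t)|\script H(t)}=0$.

(b) If $f$ sums to zero over every cycle, then $|F(t)|\le C$. Otherwise, from every initial state, $F(t)/\sqrt t$ converges in law to a centered normal variable with positive variance.
\end{lem}

\subsection{A Lyapunov Function With No Drift Constant}

A quadratic drift bound contains a positive constant, and without slack that constant accumulates. When the directions of motion form a finite set, a piecewise quadratic function removes it.

Let $\script U\subset\mathbb R^n$ be a finite set of vectors of norm at most 1, not all zero. A \emph{flat} is $\mathbb R^n$ or an intersection of subspaces $u^\perp$ with $u\in\script U$. Let $P_E$ be the orthogonal projection onto a flat $E$. Let $\delta\le1$ be the smallest nonzero value of $\norm{P_Eu}$ over all flats $E$ and all $u\in\script U$, and put $\Lambda=(3/\delta)^n$.

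\begin{lem}\label{lem:cycling} Let $h>0$. Let $z(\cdot)$ be a continuous piecewise linear path starting at $0$. Suppose that on each piece the velocity $u$ lies in $\script U$ and $z\cdot u\le h$. Then $\norm z\le\Lambda h$ along the whole path.
\end{lem}

\begin{proof}
Put $\beta_j=h(3/\delta)^{n-j}$, and define, with the maximum taken over flats,
\[ \phi(z)=\max_E\left[\norm{P_Ez}^2+\beta_{\dim E}^2\right]. \]
Suppose that $u\in\script U$, that $z\cdot u\le h$, and that a flat $E$ of dimension $j$ attains the maximum. We claim that $P_Ez\cdot u\le0$. This is clear if $P_Eu=0$, so assume $P_Eu\ne0$.

Comparing $E$ with $\mathbb R^n$ gives $\norm{z-P_Ez}\le\beta_j$. Therefore $P_Ez\cdot u\le h+\beta_j\le2\beta_j$. Comparing $E$ with the flat $E'=E\cap u^\perp$, which has dimension $j-1$, gives
\[ \frac{(P_Ez\cdot u)^2}{\norm{P_Eu}^2}=\norm{P_Ez}^2-\norm{P_{E'}z}^2\ge\beta_{j-1}^2-\beta_j^2\ge\frac{8\beta_j^2}{\delta^2}. \]
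Thus $|P_Ez\cdot u|>2\beta_j$, and so $P_Ez\cdot u<0$. This proves the claim.

The right derivative of $\phi$ along the path is the largest value of $2P_Ez\cdot u$ over the maximizing flats. Hence $\phi$ never increases, and $\norm z^2\le\phi(z)\le\phi(0)\le\beta_0^2$.
\end{proof}

From now on, $\script U$ consists of the negative unit vectors $-e_k$, the differences $d_\alpha-d_{\alpha'}$, and all vectors obtained from these by setting some coordinates to zero. Then $\Lambda$ depends only on the list of actions.

\subsection{Waste}

Write (\ref{eq:plan}) as $Az=b$, where $b=(\pi,-\lambda)$. Suppose $\script R\neq\emptyset$. Let $e$ be the indicator vector of the variables that vanish on all of $\script R$. The maximum of $e\cdot z$ over $\script R$ is zero. By linear programming duality there is a vector $\eta=(-\xi,\mu)$ with $A^T\eta\ge e$ and $b\cdot\eta=0$. Since $z\cdot A^T\eta=0$ for all $z\in\script R$, the remaining entries of $A^T\eta$ are zero. This means:
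\begin{itemize}
\item $\mu_k>0$ if $k$ is critical, and $\mu_k=0$ otherwise.
\item For $\alpha\in\script A_\omega$, the number $\mu\cdot d_\alpha-\xi_\omega$ is zero if $\alpha$ is usable, and positive otherwise.
\item The terms of $\Xi(t)=\sum_{\tau<t}(\mu\cdot a(\tau)+\xi_{\omega(\tau)})$ have stationary mean zero.
\end{itemize}
Every schedule satisfies
\begin{equation}\label{eq:waste}
\sum_{k\le K}\mu_kQ_k(t)+\sum_{k>K}\mu_k\sum_{\tau<t}y_k(\tau)=\Xi(t)+w(t).
\end{equation}
Here the \emph{waste} $w(t)$ is the sum, over $\tau<t$, of $\mu\cdot d_{\alpha(\tau)}-\xi_{\omega(\tau)}$ and of the unused service weighted by $\mu$. Waste never decreases. It grows by at least $c$ for each unusable action, and by at least $c$ per unit of unused service at a queue in $\script K$.

If $\script R=\emptyset$, the Farkas lemma gives $\eta$ with $A^T\eta\ge0$ and $b\cdot\eta<0$. Then (\ref{eq:waste}) holds with $\mu\ge0$ and $w(t)\ge0$, and $\Xi(t)/t$ has a positive limit w.p.1.

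\section{The Universal Algorithm --- Proving Theorem \ref{thm:main}}\label{sec:alg}

The algorithm changes drift-plus-penalty in three ways. It stops using actions that cause waste. It replaces critical queues by signed counters that record only what usable actions can undo. Finally, it caps the weights, so that a long queue cannot override the protection of a critical one.

Let $b(t)$ consist of the indicator vector of $\omega(t)$ followed by $-a(t)$, so that $b$ is its stationary mean. The algorithm keeps a vector $X(t)\in\mathbb R^n$ with $X(0)=0$. In slot $0$ it declares every action usable and no coordinate critical. It proceeds as follows, with Step 1 omitted in slot $0$.

\begin{enumerate}
\item \emph{Classify.} Mark variable $i$ if some $z\ge0$ has $\norm{Az-\overline b(t)}_\infty\le t^{-1/3}$ and $z_i>t^{-1/6}$. Declare $\alpha$ usable if $x_\alpha$ is marked. Declare $k$ critical if $r_k$ is unmarked. If the declarations differ from those of the previous slot, reset $X(t)=0$.

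\item \emph{Set the cap.} Define the \emph{deficit} by $Z_k(t)=\max[-X_k(t),0]$ for $k\le K$ and $Z_k(t)=0$ for $k>K$. Put
\begin{equation}\label{eq:cap}
\Gamma(t)=V+\max_{t'\le t}\left[\frac1{t'+1}\sum_{\tau=0}^{t'}\norm{X(\tau)}+\frac{\norm{Z(t')}}{8n\Lambda}\right].
\end{equation}

\item \emph{Act.} For $k\le K$ put $W_k(t)=\min[X_k(t),\Gamma(t)]$. For $k>K$ let $W_k(t)$ be the point of $[-\Gamma(t),\Gamma(t)]$ nearest to $X_k(t)$. Among the actions in $\script A_{\omega(t)}$ that are declared usable, choose one that minimizes
\[ Vp_\alpha+W(t)\cdot d_\alpha . \]
If none is declared usable, choose any action.

\item \emph{Update.} Using the current declarations, let $L\subset\mathbb R^n$ be spanned by the vectors $e_k$ for non-critical $k$ and the differences $d_\alpha-d_{\alpha'}$ of actions usable in a common channel state. Among the points of $L$ whose first $K$ coordinates are nearest to those of $y$, let $\Pi y$ be the one nearest to $y$. Obtain $X(t+1)$ from $X(t)+\Pi y(t)$ by replacing each negative non-critical coordinate by zero.
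\end{enumerate}

The map $\Pi$ is a linear projection onto $L$, and it leaves non-critical coordinates unchanged. Thus $X(t)\in L$, and the non-critical coordinates of $X(t)$ and $W(t)$ are non-negative. Only finitely many projections can occur. Hence $\norm{X}$, $\norm Z$ and $\Gamma$ each increase by at most $C$ per slot. In particular $\norm{X(\tau)}\ge\norm{X(t)}-C(t-\tau)$ for $\tau\le t$. Together with (\ref{eq:cap}), this gives
\begin{equation}\label{eq:apriori}
\norm{W(t)}\le C\Gamma(t),\qquad\norm{X(t)}^2\le C\sum_{\tau=0}^t\norm{X(\tau)}\le C(t+1)\Gamma(t).
\end{equation}

Assume $\script R\ne\emptyset$ for the rest of this section. Let $t_0$ be the first slot from which all declarations are correct. It depends only on the input.

\begin{lem}\label{lem:learn} $\expect{t_0}<\infty$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:sums}(a) and the Azuma inequality, the event $\norm{\overline b(t)-b}_\infty\le t^{-1/3}$ fails with probability at most $C\exp(-ct^{1/3})$. On this event, the set of vectors $z\ge0$ with $\norm{Az-\overline b(t)}_\infty\le t^{-1/3}$ contains $\script R$. Hoffman's bound \cite{hoffman} states that $\mbox{dist}(z,\script R)\le C\norm{Az-b}$ for all $z\ge0$. So this set also lies within distance $Ct^{-1/3}$ of $\script R$. For $t$ larger than a constant, the marked variables are then exactly those that are positive somewhere on $\script R$. Summing the failure probabilities proves the lemma.
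\end{proof}

We have $X(t_0)=0$, and $X$ and $W$ have bounded increments from then on. Below, $L$ and $\Pi$ refer to the correct declarations. The drift inequalities will hold on each sample path, so it does not matter that $t_0$ is not a stopping time.

\subsection{Bounding the Deficit}

The vector $(I-\Pi)(a(\tau)+d_\alpha)$ is the same for all usable $\alpha\in\script A_{\omega(\tau)}$. Let $F(t)$ be its sum over $\tau<t$. Any rate plan $(x,r)$ shows that the terms have mean $-(I-\Pi)r=0$. For $t_0\le t'\le t$ and every $k\le n$,
\begin{equation}\label{eq:track}
\sum_{\tau=t'}^{t-1}y_k(\tau)\le X_k(t)-X_k(t')+F_k(t)-F_k(t'),
\end{equation}
with equality when $k$ is critical.

If $y_{\script K}\in\script L$, then some point of $L$ agrees with $y$ in the first $K$ coordinates, and so does $\Pi y$. Under (S), the cycle sums of the terms of $F_k$ therefore vanish for $k\le K$. Lemma \ref{lem:sums}(b) gives
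\begin{equation}\label{eq:Fbound}
\mbox{(S)}\ \Longrightarrow\ |F_k(t)|\le C\quad\forall k\le K,\ \forall t .
\end{equation}

\begin{lem}\label{lem:deficit} If (S) and (N) hold, then $\norm{Z(t)}\le2n\Lambda\Gamma(t)+C$ for all $t\ge t_0$.
\end{lem}

\begin{proof}
Fix $t$, and let $t_0\le\tau<t$. The entries of $W(\tau)+Z(\tau)$ lie in $[-\Gamma(t),\Gamma(t)]$. Step 3 therefore gives, for every usable $\alpha\in\script A_{\omega(\tau)}$,
\begin{equation}\label{eq:greedy}
Z(\tau)\cdot(d_\alpha-d_{\alpha(\tau)})\le V+\sqrt n\,\Gamma(t)\le2n\Gamma(t).
\end{equation}
The deficit is supported on $\script K$. In the rest of this proof, set all coordinates outside $\script K$ to zero.

Apply the cycle decomposition to the slots $t_0,\ldots,t-1$. On each cycle, use (N) to choose convex combinations $d^*(\tau)$ of usable effects such that the sum of $a(\tau)+d^*(\tau)$ over the cycle is non-negative. On leftover slots choose any usable effect. Put $Y(\tau)=\sum_{i=t_0}^{\tau-1}(a(i)+d^*(i))$. Every subinterval consists of whole cycles and a bounded number of other slots. So no coordinate of $Y$ ever falls more than $C$ below an earlier value. If $Y^\uparrow$ is the coordinatewise running maximum of $Y$, then $\norm{Y^\uparrow-Y}\le C$. Define
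\[ \tilde Z(\tau)=\sum_{i=t_0}^{\tau-1}(d^*(i)-d_{\alpha(i)})-Y^\uparrow(\tau). \]
By (\ref{eq:track}) and (\ref{eq:Fbound}), $\|\tilde Z(\tau)+X(\tau)\|\le C$. Hence the positive part of $\tilde Z(\tau)$ is within $C$ of $Z(\tau)$.

Join $\tilde Z(\tau)$ to $\tilde Z(\tau+1)$ in two stages. First, for each usable $\alpha$, move with velocity $d_\alpha-d_{\alpha(\tau)}$ for a time equal to the weight of $\alpha$ in $d^*(\tau)$. This stage has length at most 1. Then subtract the increase of $Y^\uparrow$ by moving with velocities $-e_k$.

Let $z$ be the coordinatewise positive part of the resulting path. It is piecewise linear and starts at $0$. Its velocity $u$ is the original velocity with some coordinates set to zero, and $z$ vanishes in those coordinates. Thus $u\in\script U$, and $z\cdot u$ equals the inner product of $z$ with the original velocity. In the first stage $z$ is within $C$ of $Z(\tau)$, so (\ref{eq:greedy}) gives $z\cdot u\le2n\Gamma(t)+C$. In the second stage $z\cdot u\le0$. Lemma \ref{lem:cycling} completes the proof.
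\end{proof}

\subsection{Bounding the Cap}

For a given cap $\Gamma$, regard $W_k$ as a function of $X_k$, and define
\[ \Psi=\sum_{k=1}^n\int_0^{X_k}W_k(x)\,dx,\qquad U=\Psi/\Gamma . \]
The $k$th term of $\Psi$ is $X_k^2/2$ where the cap is inactive, and $\Gamma|X_k|-\Gamma^2/2$ where it is active. It follows that \emph{$U$ does not increase when $\Gamma$ increases}. Also,
\begin{equation}\label{eq:compare}
\tfrac12W\cdot X\le\Psi\le\min\left[W\cdot X,\ \tfrac12\norm X^2\right],\qquad W\cdot X\ge\frac{\norm X}{n}\min[\norm X,\Gamma].
\end{equation}
The last inequality follows by considering the largest coordinate of $X$ in absolute value.

The gradient of $\Psi$ is $W$, which is 1-Lipschitz in $X$. Setting a coordinate to zero cannot increase $\Psi$. Therefore, for $t\ge t_0$,
\begin{equation}\label{eq:onestep}
\Psi(X(t+1),\Gamma(t))-\Psi(X(t),\Gamma(t))\le W(t)\cdot\Pi y(t)+C .
\end{equation}

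Let $x\ge0$ be supported on usable actions and satisfy the first equation of (\ref{eq:plan}). For $\pi_\omega>0$, let $d^x(\omega)$ and $p^x(\omega)$ be the mean effect and mean penalty under the probabilities $x_\alpha/\pi_\omega$. Since $\Pi$ fixes differences of usable effects, Step 3 gives, for $t\ge t_0$,
\begin{equation}\label{eq:dpp}
Vp(t)+W(t)\cdot\Pi y(t)\le Vp^x(\omega(t))+W(t)\cdot\Pi\big(a(t)+d^x(\omega(t))\big).
\end{equation}

Averaging rate plans gives one that is positive on all usable actions and all non-critical coordinates. Perturbing it shows that a Slater condition holds \emph{within $L$}. That is, there is an $\epsilon>0$ such that every $u\in L$ with $\norm u\le\epsilon$ can be written as
\begin{equation}\label{eq:relslater}
u=\lambda+\sum_\alpha x_\alpha d_\alpha+r ,
\end{equation}
with $x$ as above and with $r\ge0$ supported on the non-critical coordinates. Every such $r$ satisfies $r\in L$ and $W(t)\cdot r\ge0$.

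\begin{lem}\label{lem:cap} (a) For fixed $V$, we have $\Gamma(t)=O(\log t)$ w.p.1, and $\expect{\Gamma(t)}=O(\sqrt t)$.

(b) If (S) and (N) hold, then $\sup_t\Gamma(t)\le C(V+t_0+D^*)$, where $D^*$ is integrable and depends only on the input.
\end{lem}

\begin{proof}
We first bound the drift of $U$ over $T$ slots. Until $T$ is chosen, the constants do not depend on it. Put
\[ \Delta(t)=\norm{\frac1T\sum_{\tau=t}^{t+T-1}b(\tau)-b}. \]
Let $t\ge t_0$ and $X(t)\ne0$. Choose $x,r$ as in (\ref{eq:relslater}) for $u=-\epsilon X(t)/\norm{X(t)}$. For $\tau\ge t$, inequalities (\ref{eq:onestep}) and (\ref{eq:dpp}) and the monotonicity of $U$ in $\Gamma$ give
\[ U(\tau+1)-U(\tau)\le\frac{W(\tau)}{\Gamma(\tau)}\cdot\Pi\big(a(\tau)+d^x(\omega(\tau))\big)+\frac{V+C}{\Gamma(t)} . \]
The vector $W/\Gamma$ is bounded, and over these $T$ slots it moves by at most $CT/\Gamma(t)$. The average of $\Pi(a(\tau)+d^x(\omega(\tau)))$ over these slots is within $C\Delta(t)$ of $u-r$. Summing and using (\ref{eq:compare}) yields
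\begin{equation}\label{eq:Tstep}
\frac{U(t+T)-U(t)}{T}\le C\Delta(t)-\frac\epsilon n\min\left[\frac{\norm{X(t)}}{\Gamma(t)},1\right]+\frac{C(V+T)}{\Gamma(t)} .
\end{equation}

Define $G=\max[U-\Gamma/(32n),0]$. By (\ref{eq:compare}), $\norm X>\Gamma/4$ implies $\norm X\le8nU$. With (\ref{eq:apriori}) this gives
\begin{equation}\label{eq:XG}
\norm X\le\Gamma/4+8nG,\qquad G\le C\norm X .
\end{equation}
Also by (\ref{eq:compare}), $G>0$ implies $\norm X\ge\Gamma/(4\sqrt n)$. By (\ref{eq:onestep}), $G$ increases by at most $C$ per slot. Hence there are constants $C_1,c_1,C_2>0$ such that, whenever $t\ge t_0$ and $\Gamma(t)\ge C_2(V+T)$,
\begin{equation}\label{eq:Grec}
G(t+T)\le\max\big[G(t)+T(C_1\Delta(t)-c_1),\ CT\big].
\end{equation}

Lemma \ref{lem:sums}(a) gives $\expect{\Delta(t)|\script H(t)}\le C/\sqrt T$. Fix $T$, independently of $V$, so that $C_1\expect{\Delta(t)|\script H(t)}\le c_1/4$. Define an auxiliary queue, driven by the input alone, by
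\[ D_0=0,\qquad D_{j+1}=\max[D_j+C_1\Delta(jT)-c_1/2,\ 0]. \]
Appendix B shows that $D^*=\sup_m\frac1m\sum_{j<m}D_j$ is integrable. It also shows that $\max_{j\le t}D_j$ is $O(\log t)$, both w.p.1 and in mean.

Let $t_1\le\infty$ be the first slot $t\ge t_0$ with $\Gamma(t)\ge C_2(V+T)$. Since $\Gamma$ has bounded increments,
\[ \Gamma(t)\le\Gamma_0:=C(V+t_0)\qquad\forall t\le t_1 . \]
If $t_1<\infty$, iterate (\ref{eq:Grec}) over the multiples of $T$ after $t_1$, using
\[ \sum_{l=i}^{j-1}(C_1\Delta(lT)-c_1)\le D_j-c_1(j-i)/2 . \]
Together with (\ref{eq:XG}), this shows that for all $t\ge t_1$,
\begin{equation}\label{eq:Xbound}
\norm{X(t)}\le\Gamma(t)/4+C\max\big[\norm{X(t_1)}-c(t-t_1),0\big]+C(D_{\lfloor t/T\rfloor}+1).
\end{equation}
The middle term has total sum at most $C(\norm{X(t_1)}^2+1)$. By (\ref{eq:apriori}) this is at most $C(t_1+1)\Gamma_0$. Therefore, for every $t$,
\begin{equation}\label{eq:Xavg}
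\frac1{t+1}\sum_{\tau=0}^t\norm{X(\tau)}\le\Gamma(t)/4+C(\Gamma_0+D^*).
\end{equation}

Under (S) and (N), Lemma \ref{lem:deficit} gives $\norm{Z(t)}/(8n\Lambda)\le\Gamma(t)/4+C\Gamma_0$ for every $t$. Substituting this and (\ref{eq:Xavg}) into (\ref{eq:cap}) gives $\Gamma(t)\le\Gamma(t)/2+C(\Gamma_0+D^*)$. This proves (b).

In general, bound $\norm Z/(8n\Lambda)$ by $\norm X$ and use (\ref{eq:Xbound}) instead. For $t\ge t_1$ we obtain
\[ \Gamma(t)\le C\Big(\Gamma_0+D^*+\norm{X(t_1)}+\max_{j\le t}D_j\Big). \]
This is $O(\log t)$ w.p.1. Since $\norm{X(t_1)}\le C\sqrt{(t+1)\Gamma_0}$ on the event $t_1\le t$, we also get $\expect{\Gamma(t)}=O(\sqrt t)$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

For $k\le K$ and $t\ge t_0$, the queue update gives $Q_k(t)\le Q_k(t_0)+\max_{t_0\le t'\le t}\sum_{\tau=t'}^{t-1}y_k(\tau)$. In (\ref{eq:track}) we have $-X_k(t')\le\norm{Z(t')}\le8n\Lambda\Gamma(t)$. Thus, for all $t$,
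\[ Q_k(t)\le Ct_0+\norm{X(t)}+8n\Lambda\Gamma(t)+2\max_{\tau\le t}|F_k(\tau)| . \]
Averaging and using (\ref{eq:cap}) gives
\begin{equation}\label{eq:Qavg}
\overline Q(t)\le C\Big(t_0+\Gamma(t)+\max_{k\le K}\max_{\tau\le t}|F_k(\tau)|\Big).
\end{equation}
Part (b) follows from (\ref{eq:Fbound}) and Lemmas \ref{lem:learn} and \ref{lem:cap}(b), with $\Theta=C(t_0+D^*)$.

For part (a), Lemma \ref{lem:cap}(a) and (\ref{eq:apriori}) give $\norm{X(t)}=O(\sqrt{t\log t})$ w.p.1. Also $F(t)/t\to0$ w.p.1. Hence $Q(t)/t\to0$, and (\ref{eq:track}) with $t'=t_0$ gives (\ref{eq:p2}).

It remains to bound the penalty. Let $(x,r)$ be an optimal rate plan. The process $\zeta(t)=\Pi(a(t)+d^x(\omega(t)))+r$ has stationary mean zero. Raising the cap by an amount $\gamma$ raises $\Psi$ by at most $\sqrt n\norm X\gamma$. So all changes of the cap up to slot $t$ add $o(t)$ to $\Psi$. Sum (\ref{eq:onestep}) and (\ref{eq:dpp}), and use $\Psi\ge0$ and $W\cdot r\ge0$:
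\[ V\sum_{\tau=t_0}^{t-1}\big[p(\tau)-p^x(\omega(\tau))\big]\le Ct+\sum_{\tau=t_0}^{t-1}W(\tau)\cdot\zeta(\tau)+o(t). \]

By Lemma \ref{lem:sums}(a), write $\zeta(\tau)=m(\tau)+g(s(\tau))-g(s(\tau+1))$. Since $W$ has bounded increments after $t_0$, summation by parts bounds the contribution of $g$ by $Ct+o(t)$. The vector $W(\tau)$ is determined by $\script H(\tau)$, and $\sum_{\tau\ge1}\norm{W(\tau)}^2/\tau^2<\infty$ w.p.1. The martingale with increments $W(\tau)\cdot m(\tau)/\tau$ thus has finite total conditional variance w.p.1, and so converges w.p.1 \cite{williams}. By the Kronecker lemma, $\sum_{\tau<t}W(\tau)\cdot m(\tau)=o(t)$. Finally, the time average of $p^x(\omega(\tau))$ tends to $p^{opt}$. Dividing by $Vt$ completes the proof. \hfill$\square$

\section{Lower Bounds --- Proving Theorems \ref{thm:converse} and \ref{thm:growth}}\label{sec:converse}

If $\script R=\emptyset$ and (\ref{eq:p2}) holds, then (\ref{eq:waste}) gives $\norm{Q(t)}\ge ct$ for all large $t$, w.p.1. Since increments are bounded, this proves Theorem \ref{thm:growth}(d) and the corresponding case of Theorem \ref{thm:converse}. Now assume $\script R\ne\emptyset$. Each way in which the criterion can fail gives an inequality that holds for all schedules.

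\emph{Suppose (N) fails.} Some cycle polytope is disjoint from the non-negative orthant. By separation, there are a unit vector $v\ge0$ supported on $\script K$ and a number $\gamma>0$ such that $v\cdot y\le-2\gamma$ on that polytope. Call a traversal of the cycle a \emph{lap} if each arrival is within $\gamma/|\script S|$ of the corresponding point $a_i$. Over a lap, usable actions give $v\cdot\sum y(\tau)\le-\gamma$. So if the slots $t',\ldots,t''-1$ form $m$ consecutive laps, then
\begin{equation}\label{eq:laps}
0\le v\cdot Q(t'')\le v\cdot Q(t')-m\gamma+C\big(w(t'')-w(t')\big).
\end{equation}
There is a $\rho\in(0,1)$ such that, given $\script H(t)$, a run of $m$ laps begins within $|\script S|$ slots with probability at least $\rho^{m+1}$.

\emph{Suppose (S) fails.} There is a unit vector $v$ supported on $\script K$ that is orthogonal to $\script L$ but not to some cycle polytope. The number $v\cdot(a(\tau)+d_\alpha)$ is the same for all usable $\alpha\in\script A_{\omega(\tau)}$. Let $F_v(t)$ be its sum over $\tau<t$. Its terms have mean zero by (\ref{eq:plan}), and some cycle sum is nonzero. By Lemma \ref{lem:sums}(b), $F_v(t)/\sqrt t$ has a non-degenerate normal limit. For $t'\le t''$,
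\begin{equation}\label{eq:walk}
\big|v\cdot(Q(t'')-Q(t'))-(F_v(t'')-F_v(t'))\big|\le C\big(w(t'')-w(t')\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Fix a positive integer $q$. Let $\script T=\{t:\norm{Q(t)}\le q\}$, and let $N(t)$ be the number of elements of $\script T$ below $t$. It suffices to show that $N(t)=o(t)$ along $t\in\script T$, because $N$ increases only at these times. On the event that (\ref{eq:p2}) holds, (\ref{eq:waste}) gives
\begin{equation}\label{eq:smallwaste}
w(t)=o(t)\quad\mbox{along }t\in\script T\quad(w.p.1).
\end{equation}

Suppose (N) fails. By (\ref{eq:laps}), we can choose $m$ with the following property. If $\tau\in\script T$ and a run of $m$ laps begins within $|\script S|$ slots of $\tau$, then $w(\tau+J)\ge w(\tau)+1$, where $J=(m+1)|\script S|$. At most $J(w(t)+1)$ slots $\tau<t$ can be of this kind. On the other hand, the policy is causal, so the event $\tau\in\script T$ is determined by $\script H(\tau)$. Apply the strong law for bounded martingale differences on each residue class modulo $J$. It shows that at least $\rho^{m+1}N(t)-o(t)$ slots are of this kind, w.p.1. Now use (\ref{eq:smallwaste}).

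Suppose (S) fails. Divide time into blocks of $m$ slots. Let $\psi_j$ be the fraction of ordered pairs $(t',t'')$ in block $j$ with $|F_v(t'')-F_v(t')|\le2q+C$, where $C$ is the constant in (\ref{eq:walk}). If waste grows by at most 1 during block $j$, then (\ref{eq:walk}) shows that at most a fraction $\sqrt{\psi_j}$ of its slots lie in $\script T$. The central limit theorem and Jensen's inequality give $\mathbb E\{\sqrt{\psi_j}\,|\,\script H(jm)\}\le\kappa_m$, for constants $\kappa_m\to0$. By the martingale strong law, the average of $\sqrt{\psi_j}$ has $\limsup$ at most $\kappa_m$ w.p.1. At most $w(t)$ complete blocks before $t$ have waste exceeding 1. By (\ref{eq:smallwaste}), $\limsup N(t)/t\le\kappa_m$ along $\script T$. Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
Part (a) follows from Theorem \ref{thm:main}(b). The upper bounds in (b) and (c) follow from (\ref{eq:Qavg}) and Lemma \ref{lem:cap}(a). For (b) we also use (\ref{eq:Fbound}). For (c) we use $\expect{\max_{\tau\le t}|F_k(\tau)|}\le C\sqrt t$, which follows from Lemma \ref{lem:sums}(a) and the Doob inequality.

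For the lower bounds, first suppose that $\Xi$ is bounded. Since $M=0$, (\ref{eq:waste}) reads $|\mu\cdot Q(t)-w(t)|\le C$. Waste is non-decreasing and $\mu$ is positive on $\script K$. Therefore every schedule satisfies
\begin{equation}\label{eq:memory}
\norm{Q_{\script K}(\tau)}+w(\tau)\le C(\norm{Q(t)}+1)\qquad\forall\tau\le t .
\end{equation}

In case (b), $\mu$ is orthogonal to $\script L$. So (S) and Lemma \ref{lem:sums}(b) show that $\Xi$ is bounded. By (\ref{eq:laps}) and (\ref{eq:memory}), a run of $m$ laps completed before $t$ forces $\norm{Q(t)}\ge cm-1$. Take $m=\lfloor c\log t\rfloor$, with $c$ so small that $\rho^{m+1}\ge t^{-1/2}$ for large $t$. The probability that no such run occurs before $t$ is at most $\exp(-c\sqrt t/\log t)$, which is summable. The Borel--Cantelli lemma proves the lower bound.

In case (c), if $\Xi$ is bounded, then (\ref{eq:walk}) and (\ref{eq:memory}) give $|F_v(t)|\le C(\norm{Q(t)}+1)$. Otherwise $\Xi(t)/\sqrt t$ has a non-degenerate normal limit, and $\mu\cdot Q(t)\ge\max[\Xi(t),0]$. In both cases $\expect{\norm{Q(t)}}\ge c\sqrt t$ for large $t$.
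\end{proof}

\section{Applications}\label{sec:app}

The examples use integer units. Rescaling them to meet $\norm{d_\alpha}\le1/2$ does not affect the criterion.

\subsection{A Link With a Tight Energy Budget}

In the example of Section \ref{sec:gap}, both actions are usable and both coordinates are critical. We have $\script L=\mathbb R$, and the cycle polytopes are $[-1,0]$ and $[0,1]$. Thus (S) and (N) hold. The projection is $\Pi y=(y_1,-y_1)$. It removes the random walk $\sum_\tau(a(\tau)-\lambda)$ from the energy counter. No action can affect this walk, and standard drift-plus-penalty passes about half of it on to the actual queue.

\subsection{Three Growth Rates on the Boundary}

Take two queues and i.i.d.\ channel states of three kinds. The first forces the increment $(1,-1)$. The second forces $(-1,1)$ and has the same probability. The third, of probability $\theta$, lets the controller choose between these increments. Both queues are critical for every $\theta$.

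If $\theta=1$, the criterion holds. If $0<\theta<1$, then $\script L$ is the line through $(1,-1)$, so (S) holds while (N) fails, and the optimal growth is $\log t$. If $\theta=0$, then $\script L=\{0\}$ and the optimal growth is $\sqrt t$.

\subsection{Limits of Universal Stabilization}

Consider the \emph{routing network}, with two queues and four channel states. In state $0$ a packet arrives and must be routed to one of the queues. In state $k\in\{1,2\}$, queue $k$ receives one unit of service. In state $\#$ nothing happens. The following is proved in Appendix C.

\begin{prop}\label{prop:limits}
(a) There are two i.i.d.\ input laws for the routing network, each stabilizable, with the following property. Every stationary rule that depends only on $(Q(t),\omega(t))$, randomized or not, has $\norm{Q(t)}\to\infty$ w.p.1 under at least one of them.

(b) For every causal algorithm that observes only the channel states, there is an input to the routing network, driven by a positive recurrent countable chain, under which $\norm{Q(t)}\to\infty$ w.p.1. Yet a policy that knows the input law and makes the same observations has finite average backlog.

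(c) There is an i.i.d.\ network with infinitely many channel states, in which the two actions of each state have opposite increments, such that $\norm{Q(t)}\to\infty$ w.p.1 under every causal policy.

(d) For rational data and finitely supported arrivals, stabilizability can be decided in polynomial time when the input is i.i.d. It is coNP-hard to decide for finite Markov inputs.
\end{prop}

Part (a) covers max-weight and every other rule that greedily minimizes a fixed Lyapunov function of the queue vector. Parts (b) and (c) show that Theorem \ref{thm:main}(b) fails if either $\script S$ or $\Omega$ may be infinite. Part (d) does not affect the algorithm, which never tests (S) or (N).

\section{Conclusions}

For networks with finitely many actions, bounded arrivals, and hidden finite-state inputs, the Slater condition of Lyapunov optimization can be replaced by feasibility itself. Feasibility has an exact description in terms of the cycles of the input. One algorithm with no statistical knowledge achieves all six forms of stability, and near-optimal penalty with probability 1, whenever any causal policy meets the requirements. Without time average constraints, it also has the least possible order of backlog growth on the networks that cannot be stabilized.

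The constants depend on the geometry of the action set through $\Lambda$ and can be large. We have not treated unbounded arrivals or curved action sets.

\section*{Appendix A --- Proof of Lemma \ref{lem:sums}}

Let $P$ be the transition matrix, and put $\hat f(s)=\int f(s,a)\nu_s(da)$. The chain is irreducible and $\hat f$ has stationary mean zero, so the equation $g-Pg=\hat f$ has a solution. Then $m(t)=f(s(t),a(t))-g(s(t))+g(s(t+1))$ has conditional mean zero, which proves (a).

If all cycle sums vanish, the cycle decomposition gives $|F(t)|\le C$. Otherwise, let $\sigma^2$ be the stationary mean of $m(t)^2$. Suppose $\sigma^2=0$. By continuity, $f(s,a)=g(s)-g(s')$ for every possible transition $s\to s'$ and every $a$ in the support of $\nu_s$. All cycle sums would then vanish, a contradiction. So $\sigma^2>0$. The time average of the conditional variances of $m(t)$ tends to $\sigma^2$ w.p.1, and the martingale central limit theorem \cite{hh} proves (b).

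\section*{Appendix B --- The Auxiliary Queue in Lemma \ref{lem:cap}}

Write $D_{j+1}=\max[D_j+h_j,0]$, where $|h_j|\le C$ and $\expect{h_j|\script H(jT)}\le-c_1/4$. As in \cite{hajek}, a small $\theta>0$ gives $\expect{e^{\theta h_j}|\script H(jT)}\le1-c$. Since $e^{\theta D_{j+1}}\le1+e^{\theta D_j}e^{\theta h_j}$, we have $\sup_j\expect{e^{\theta D_j}}<\infty$. The bounds on $\max_{j\le t}D_j$ follow from the Borel--Cantelli lemma and Jensen's inequality.

For $D^*$ we use a maximal form of the argument in \cite{source}. Put $\tilde h_j=h_j-\expect{h_j|\script H(jT)}$. Then
\[ D_{j+1}^2-D_j^2\le C-\tfrac{c_1}2D_j+2D_j\tilde h_j . \]
Let $S_m=\sum_{j<m}D_j\tilde h_j/(j+1)$. Summation by parts gives $\frac1m|\sum_{j<m}D_j\tilde h_j|\le2\sup_l|S_l|$. Hence $D^*\le C+C\sup_l|S_l|$. The martingale $S_m$ is bounded in $L^2$, because $\sum_j\expect{D_j^2}/(j+1)^2<\infty$. The Doob inequality gives $\expect{D^*}<\infty$.

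\section*{Appendix C --- Proof of Proposition \ref{prop:limits}}

(a) Under law $k\in\{1,2\}$, state $0$ has probability $1/3$ and state $k$ has probability $2/3$. Routing every packet to queue $k$ is stable. Under law 1, $Q_2(t)$ never decreases. Suppose that it stays bounded with positive probability. Then for some $j$, with positive probability it equals $j$ from some time on. On that event $Q_1(t)$ follows a recurrent birth--death chain and visits every level infinitely often. So the rule must route to queue 1 with probability 1 at every backlog $(i,j)$, $i\ge0$. If $Q_1(t)$ can likewise stay bounded under law 2, there is an $i$ such that the rule routes to queue 2 at every backlog $(i,j')$, $j'\ge0$. These requirements conflict at $(i,j)$.

(b) Fix a function $\sigma:\{1,2,\ldots\}\to\{1,2\}$. The input consists of independent blocks. Each block draws $m$ with probability $2^{-m}$. It then presents $m$ states $\#$, followed by $m$ states $0$, followed by $m$ states $\sigma(m)$. A policy that knows $\sigma$ reads $m$ from the first part and routes to queue $\sigma(m)$. It empties the network in every block and has finite average backlog.

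Under any algorithm, the total backlog is at least the cumulative unused service, with equality at the end of each block. Choose the values $\sigma(m)$ by independent fair coins. When a value $m$ occurs for the first time, $\sigma(m)$ is independent of the routing decisions in that block. With conditional probability at least $1/2$, at least $m/2$ packets then go to the queue that is not served. Infinitely many values of $m$ occur. So the cumulative unused service, and hence the backlog, tends to infinity w.p.1. By the Fubini theorem this holds for some fixed $\sigma$.

(c) We use the orthogonal vector argument from balancing games \cite{spencer}. Let $\omega(t)$ be uniform on the unit circle in $\mathbb R^2$, and let four queues have increments $\pm(\omega(t),-\omega(t))$. Let $S(t)\in\mathbb R^2$ be the sum of the chosen vectors $\pm\omega(\tau)$. The total backlog never decreases and is at least $\norm{S(t)}$. While $\norm{S(t)}\le R$, the event $|\omega(t)\cdot S(t)|\le1/4$ has conditional probability bounded away from zero. On that event, either sign raises $\norm S^2$ by at least $1/2$. A long enough run of such slots eventually occurs, so $\norm{S(t)}$ exceeds every $R$ w.p.1.

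(d) For i.i.d.\ inputs, one linear program per variable finds the usable actions and critical coordinates. Each cycle of length one then needs one rank test and one linear program.

For hardness, take an integer matrix $B$ with columns $B_1,\ldots,B_m$, and a rational $R>0$. The chain passes cyclically through $m$ stages and a final state. Stage $i$ has two equally likely states, which force the increments $(B_i,-B_i)$ and $(-B_i,B_i)$. The final state offers the actions $\pm R(e_j,-e_j)$ for all $j$. Every queue is critical, every action is usable, and (S) holds. Cycles correspond to sign vectors $x\in\{-1,1\}^m$. The polytope of $x$ contains a non-negative vector if and only if $\norm{Bx}_1\le R$. So the network is stabilizable if and only if $\max_x\norm{Bx}_1\le R$, which is coNP-hard to decide \cite{rohn}.

\end{document}
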